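# Limits of Value-Based Inhibitory Control under Small Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value-based inhibitory control overrides a nominal policy to keep the state in a sub-level set of a safety value function. The existing guarantee for its risk-sensitive form needs a controllability-type assumption and shows only that the one-step exit probability is below one. We determine what can be guaranteed when a probabilistically invariant set is merely known to exist. We consider known continuous dynamics, additive Gaussian noise with covariance $\sigma^2I$, a safe set in the unit ball of $\mathbb R^d$, the indicator cost and a fixed discount factor. Suppose that some safe subset admits an exit probability of at most $\exp(-(a-o(1))/\sigma^2)$ as $\sigma\to0$. For small $a$, the worst-case exponent of the best sub-level set is $\Theta(a^2)$ for $d=1$, $\exp(-\Theta(1/\sqrt a))$ for $d=2$, and zero for $d\ge3$. The positive rates are attained by applying the risk operator to the logarithm of the value function. For $d\geq3$, we construct a single Lipschitz system on which no safe sub-level set has an exit probability below a positive constant, for all small noise levels and all discount factors.

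## I. Introduction

Suppressing a dangerous impulse requires a rule for when to intervene. A natural rule is to assign a level of danger to each situation and never let this level exceed a threshold. Such a rule is useful only if some threshold can actually be maintained.

In safe reinforcement learning (RL), the level of danger is commonly a value function. Curi et al. [1] express state constraints through sub-level sets of a discounted cost, and Tan et al. [2] interpret value functions as control barrier functions. Lederer, Noorani, Baras and Hirche [3] bound the probability of leaving such a set by an exponential risk operator, and this approach has since been extended to multi-agent systems [4]. Under a controllability-type inequality between value and cost, the main theorem of [3] gives an exit probability $\delta^*<1$. It does not compare $\delta^*$ with the best probability that the system allows.

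Related results do not provide this comparison either. Exit bounds for stochastic barrier functions [5], [6] start from a given certificate. Converse theorems [7], [8] construct certificates from value functions, but these are inequalities in expectation. They do not state that a sub-level set is unlikely to be left from *each* of its points, which is the property that keeps the filter of [3] feasible.

We make the comparison for known dynamics with additive isotropic Gaussian noise and a bounded safe set, through the following contributions:

- **Guarantees without controllability assumptions:** For state dimension $d\le2$ and the indicator cost, every set with an exponentially small exit probability lies in a safe sub-level set with an exponentially small exit probability. A risk-sensitive filter on the logarithm of the value function certifies this.
- **Matching lower bounds:** In the worst case, a small exponent $a$ deteriorates to $\Theta(a^2)$ on the line and to $\exp(-\Theta(1/\sqrt a))$ in the plane. For $d\ge3$, there is a Lipschitz system on which the exit probabilities of all safe sub-level sets stay bounded away from zero, for every discount factor and every policy.
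- **A limitation of the original risk condition:** Without the logarithm, the condition of [3] with the indicator cost certifies no positive exponent even for a scalar linear system with bounded input.

The threshold between two and three dimensions has classical antecedents: Whitney's function that is not constant on an arc of critical points [9], the planar results of Besicovitch and Schoenberg [10] and Ferry [11], and the work of Mather and of Fathi, Figalli and Rifford on the Mather quotient, see [12]. We take from these works the idea of comparing differences of levels with squared distances. Our example for $d\geq3$ is built on a curve of Assouad [13].

Section II formalizes the problem. Section III derives the guarantees and the lower bounds, Section IV treats the linear example, and Section V concludes.

## II. Problem Statement

We study the system
$$x_{k+1}=f(x_k,u_k)+\sigma\omega_k, \tag{1}$$
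with states $x_k\in\mathbb R^d$, inputs $u_k$ in a compact set $\mathbb U$, a known continuous function $f$, and independent noise $\omega_k\sim\mathcal N(0,I)$. This is a special case of the setting of [3], so our lower bounds also apply there. The safe set $\mathbb X_{\rm safe}$ lies in the closed unit ball. All sets, costs and policies are Borel measurable.

*Notation:* $x^+$ is the successor of $x$, $\mathbb B(x,r)$ the closed Euclidean ball, $\Phi$ the standard normal distribution function, and $(t)_+=\max\{t,0\}$.

**Definition 1 ([3]).** A policy $\pi$ is $\delta$-safe on a nonempty set $\mathbb S\subseteq\mathbb X_{\rm safe}$ if $\mathbb P(f(x,\pi(x))+\sigma\omega\in\mathbb S)\ge1-\delta$ for all $x\in\mathbb S$.

**Assumption 1.** The cost $c:\mathbb R^d\to[0,1]$ equals $1$ outside $\mathbb X_{\rm safe}$.

Examples are the indicator of the unsafe set and clipped rectified linear costs. For $\gamma\in(0,1)$, the optimal value function $V(x)=\min_\pi\mathbb E[\sum_{k\ge0}\gamma^kc(x_k)]$ satisfies
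$$V(x)=c(x)+\gamma\min_{u\in\mathbb U}\mathbb E[V(f(x,u)+\sigma\omega)]. \tag{2}$$
The expectation is continuous in $u$, so a measurable backup policy $\pi_{\rm safe}$ attains the minimum. Moreover, $V>0$, because the noise can always cause a violation. We write $\mathbb V^{\xi}=\{x:V(x)\le\xi\}$.

With the risk operator $\mathbb R_\beta[Y]=\beta^{-1}\log\mathbb E[e^{\beta Y}]$, $\beta>0$, the safety condition of [3] is
$$\mathbb R_\beta[V(x^+)]\le\xi\qquad\forall x\in\mathbb V^{\bar\xi}, \tag{3}$$
where $\mathbb V^{\bar\xi}\subseteq\mathbb X_{\rm safe}$. By Markov's inequality, it implies $\delta^*$-safety on $\mathbb V^{\bar\xi}$ with $\delta^*=e^{\beta(\xi-\bar\xi)}$.

Let $\delta_{\rm opt}$ be the infimum of all $\delta$ for which some policy is $\delta$-safe on some set. Let $\delta_V$ be the same infimum over sub-level sets of $V$, with $\delta_V=1$ if no nonempty sub-level set is contained in $\mathbb X_{\rm safe}$. Then $\delta_{\rm opt}\le\delta_V$, and no choice of risk measure, threshold or policy can certify less than $\delta_V$ on a sub-level set.

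We consider the problem of bounding $\delta_V$ in terms of $\delta_{\rm opt}$. For the indicator cost and fixed $\gamma$, the worst case is described by
$$b_d(a)=\inf\ \liminf_{\sigma\to0}\sigma^2\log(1/\delta_V), \tag{4}$$
where the infimum runs over all $(f,\mathbb U,\mathbb X_{\rm safe})$ in dimension $d$ with $\liminf_{\sigma\to0}\sigma^2\log(1/\delta_{\rm opt})\ge a$.

## III. Limits of Value-Based Inhibitory Control

If every threshold fails, the points at which the thresholds fail must be far apart. Section III-A provides the two tools for exploiting this. Section III-B shows that such points do not fit into the safe set for $d\le2$. Section III-C reverses the argument and turns well-separated curves into systems on which every threshold fails.

### A. Value Levels and Separated Points

The first tool is the Gaussian case of Wang's Harnack inequality [14].

**Lemma 1.** For all $y,y'\in\mathbb R^d$,
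$$\Big(\mathbb E\sqrt{V(y'+\sigma\omega)}\Big)^2\le\mathbb E[V(y+\sigma\omega)]\,e^{\|y-y'\|^2/\sigma^2}.$$

*Proof:* Let $v=(y'-y)/\sigma$ and $\ell=\exp(v^\top\omega-\|v\|^2/2)$. The expectation on the left equals $\mathbb E[\sqrt{V(y+\sigma\omega)}\,\ell]$. Since $\mathbb E[\ell^2]=e^{\|v\|^2}$, the Cauchy–Schwarz inequality gives the claim. ∎

The second tool is a packing bound. In the plane, comparing areas gives only a diameter of order $\sqrt n$, which is too weak for our purpose. The additional logarithm is a quantitative form of the phenomenon in [10], [11]. Earlier quantitative bounds for planar snowflake curves are discussed in [15, Remark 10].

**Lemma 2.** Let $n\ge2$, and let $y_1,\dots,y_n\in\mathbb R^d$ satisfy $\|y_i-y_j\|^2\ge|i-j|$ for all $i,j$. Then their diameter $\Delta$ satisfies $\Delta\ge n-1$ if $d=1$, and $\Delta\ge\sqrt n\log(n)/5000$ if $d=2$.

*Proof:* The points are $1$-separated, which settles $d=1$. For $d=2$, define
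$$D(x)=\min_j\|x-y_j\|,\qquad F_i(x)=\min_j\{|i-j|+4\|x-y_j\|^2\},$$
and $\Omega_i(s)=\{x:F_i(x)<s\}$. Clearly $F_i\ge4D^2$ and $F_i\le F_j+|i-j|$. We need two further properties.

First, let $j$ attain $F_i(x)$, let $l$ attain $D(x)$, and put $v=\|x-y_j\|$. Then
$$4v^2\le|j-l|+4D^2\le(v+D)^2+4D^2,$$
so $v\le5D/3$. Hence $\|\nabla F_i\|\le14D$ almost everywhere.

Second, if $j$ and $j'$ attain $F_i(x)$ and $F_{i'}(x)$, then $|j-j'|\le2\|x-y_j\|^2+2\|x-y_{j'}\|^2$. Therefore $|i-i'|\le F_i(x)+F_{i'}(x)$. For integer $s$, each point thus lies in at most $2s$ of the sets $\Omega_i(s)$.

Let $q_k=2^{-k}\min_i|\Omega_i(4^k)|^{1/2}$, where $|\cdot|$ denotes area. Since $\Omega_i(s)$ contains an open disc of radius $\sqrt s/2$, we have $q_k\ge\sqrt\pi/2$. The coarea formula and the isoperimetric inequality yield
$$\int_{\Omega_j(4^{k+1})}D\,dx\ge\frac1{14}\int_{4^k}^{4^{k+1}}2\sqrt{\pi|\Omega_j(s)|}\,ds\ge\frac34\,8^kq_k. \tag{5}$$

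Fix $m\ge1$ with $4^m\le n$, an index $i$, and a block $J$ of $4^m$ consecutive indices containing $i$. Put $\Omega=\Omega_i(4^{m+1})$. For $j\in J$ and $0\le k<m$, we have $\Omega_j(4^{k+1})\subseteq\Omega\cap\{D<2^k\}$. We sum (5) over $j\in J$. Since each point is counted at most $8\cdot4^k$ times, we obtain
$$\int_{\Omega\cap\{D<2^k\}}2^{-k}D\,dx\ge\frac3{32}\,4^mq_k.$$
Pointwise, $\sum_k2^{-k}D\,\mathbf 1_{\{D<2^k\}}\le2$. Summing over $k$ and minimizing over $i$ therefore gives
$$q_{m+1}^2\ge\frac3{256}\sum_{k=0}^{m-1}q_k.$$
Since $m(m+1)/2\ge(m+2)^2/9$ for $m\geq1$, induction shows $q_k\ge(k+1)/768$ for $0\le k\le\lfloor\log_4n\rfloor+1$.

Finally, take $m=\lfloor\log_4n\rfloor$. The set $\Omega_1(4^{m+1})$ lies in a disc of radius $\Delta+\sqrt n$. This radius is at most $(1+\sqrt2)\Delta$, because $\Delta^2\ge n-1$. Hence
$$\sqrt\pi(1+\sqrt2)\Delta\ge2^{m+1}q_{m+1}\ge\sqrt n\log_4(n)/768,$$
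which implies the claim. ∎

### B. Safe Sub-Level Sets in One and Two Dimensions

The guarantee is expressed through the functions
$$g_1(L)=\frac{L^2}{72},\qquad g_2(L)=\frac L4\exp\Big(-\frac{15000}{\sqrt L}\Big).$$

**Theorem 1.** Let $d\in\{1,2\}$ and let Assumption 1 hold. Assume that some policy is $\delta$-safe on a set $\mathbb S$ on which $c$ vanishes, and that $L\in(0,1]$ satisfies
$$L\le\sigma^2\log\frac{(1-\gamma)^2}{2\delta}. \tag{6}$$
Put $\delta'=\gamma^{-1/2}\exp(-g_d(L)/\sigma^2)$. Then there is a threshold $\bar\xi$ with $\mathbb S\subseteq\mathbb V^{\bar\xi}\subseteq\mathbb X_{\rm safe}$ such that the constraint
$$\mathbb R_{1/2}\big[\log V(f(x,u)+\sigma\omega)\big]\le\log\bar\xi+2\log\delta' \tag{7}$$
is satisfied by $u=\pi_{\rm safe}(x)$ for all $x\in\mathbb V^{\bar\xi}$. For every nominal policy $\pi^*$, the filter minimizing $\|\pi^*(x)-u\|$ subject to (7) is feasible and $\delta'$-safe on $\mathbb V^{\bar\xi}$.

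*Discussion:* The theorem needs neither a controllability inequality nor a Lipschitz constant of $f$. The backup policy is the risk-neutral one of [3], and the risk parameter is fixed at $1/2$. The only change to the filter is the logarithm, which leaves the family of sub-level sets unchanged. Section IV shows that it cannot be dropped. We have not optimized the numerical constants.

*Proof of Theorem 1:* Under the $\delta$-safe policy, a trajectory starting in $\mathbb S$ satisfies $\mathbb P(x_k\notin\mathbb S)\le k\delta$. Hence $V\le\xi_1:=\gamma\delta/(1-\gamma)^2$ on $\mathbb S$. Define
$$\varepsilon^2=2g_d(L),\qquad n=\Big\lfloor\frac L{2\varepsilon^2}\Big\rfloor+1,\qquad\xi_j=\xi_1e^{2\varepsilon^2(j-1)/\sigma^2}$$
for $j=1,\dots,n$. By (6), $\xi_j\le\gamma/2$. Since $V\ge1$ at unsafe states, $\mathbb S\subseteq\mathbb V^{\xi_j}\subseteq\mathbb X_{\rm safe}$ for all $j$.

Condition (7) is equivalent to $\mathbb E\sqrt{V(x^+)}\le\delta'\bar\xi^{1/2}$. Suppose that $\pi_{\rm safe}$ violates it for each threshold $\xi_j$ at some state in $\mathbb V^{\xi_j}$, and let $y_j$ be the mean successor of that state. Together with (2), this gives
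$$\mathbb E[V(y_j+\sigma\omega)]\le\frac{\xi_j}\gamma,\qquad\mathbb E\sqrt{V(y_j+\sigma\omega)}>\delta'\sqrt{\xi_j}. \tag{8}$$
By the first inequality, $y_j+\sigma\omega$ is unsafe with probability at most $1/2$. This forces $\|y_j\|\le1$.

For $i<j$, Lemma 1 and (8) yield $\gamma\delta'^2\xi_j<\xi_ie^{\|y_i-y_j\|^2/\sigma^2}$. Since $\gamma\delta'^2=e^{-\varepsilon^2/\sigma^2}$, it follows that
$$\|y_i-y_j\|^2>(2(j-i)-1)\varepsilon^2\ge(j-i)\varepsilon^2.$$
Thus Lemma 2 applies to the points $y_j/\varepsilon$, whose diameter is at most $2/\varepsilon$.

For $d=1$, we have $\varepsilon=L/6$ and $n-1>3/\varepsilon-1>2/\varepsilon$. For $d=2$, we have $n>L/(2\varepsilon^2)=e^{15000/\sqrt L}$, so $\sqrt n\log(n)/5000>3/(\sqrt2\varepsilon)>2/\varepsilon$. Both cases contradict Lemma 2.

Hence some $\bar\xi=\xi_j$ has the stated property. Every input satisfying (7) ensures $\mathbb P(V(x^+)>\bar\xi)\le\delta'$ by Markov's inequality. ∎

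### C. Systems on Which Every Threshold Fails

We now show that the losses in Theorem 1 are unavoidable, and that no such theorem holds for $d\ge3$.

**Theorem 2.** There are absolute constants $a_0,C>0$ with the following property. Let $d\ge1$, $a\in(0,a_0]$ and $\mathbb X_{\rm safe}=\mathbb B(0,1)$. Then there exist a bounded, globally Lipschitz function $f$, independent of the input, and constants $\kappa,\sigma_0>0$ such that:

1. For all $\sigma>0$, we have $\delta_{\rm opt}\le\mathbb P(\sigma\|\omega\|>\sqrt{2a})$.
2. For all $\sigma\le\sigma_0$, all $\gamma\in(0,1)$, and all costs that satisfy Assumption 1 and vanish on $\mathbb B(0,1/2)$, we have $\delta_V\ge\kappa\exp(-G_d(a)/\sigma^2)$, where
$$G_1(a)=Ca^2,\qquad G_2(a)=e^{-1/(C\sqrt a)},\qquad G_d(a)=0\ \text{ for }d\ge3.$$

*Discussion:* The same $f$ serves for all $\sigma$, $\gamma$ and $c$. In particular, letting $\gamma$ approach one as the noise decreases does not help. Since the input has no effect, neither does a different way of training the backup policy.

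For $d\geq3$, the system has a small invariant ball near the constraint and a curve of equilibria leading from the origin to the unsafe set. Noise of typical size can move the state a little further along the curve, so no set with a small exit probability can contain a point of it. However, the squared step lengths of any traversal have a sum bounded away from zero. This makes a complete traversal so unlikely that the origin has a lower value than the invariant ball.

*Proof:* We first construct the curves, then the dynamics, and then bound the value of the origin.

Call $\Gamma:[0,T]\to\mathbb R^d$ an *$(A,\varepsilon,r)$-arc* if $\Gamma(0)=0$, $\|\Gamma(T)\|\ge2$, its first coordinate is nonnegative, and
$$\sqrt{|t-s|}-\varepsilon\le\|\Gamma(t)-\Gamma(s)\|\le A\sqrt{|t-s|}\quad\text{for all }s,t, \tag{9}$$
$$\|\Gamma(t)-\Gamma(s)\|\le r\quad\text{if }|t-s|\le\varepsilon^2. \tag{10}$$

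**Lemma 3.** There is an absolute constant $A_0\geq48$ such that, for all $A\ge A_0$, an $(A,\varepsilon,r)$-arc exists with

- $\varepsilon=r=2/A^2$ if $d=1$,
- $\varepsilon=e^{-A/96}$ and $r=A\varepsilon$ if $d=2$,
- $\varepsilon=r=0$ if $d\ge3$.

*Proof:* For $d=1$, take $\Gamma(t)=t/\varepsilon$ on $[0,2\varepsilon]$.

For $d\ge3$, we use Assouad's theorem [13] that there are a map $K:[0,1]\to\mathbb R^3$ and a constant $A_0$ with
$$\sqrt{|t-s|}\le\|K(t)-K(s)\|\le A_0\sqrt{|t-s|}.$$
Let $t_0$ minimize the first coordinate of $K$. After reversing the parameter if necessary, $t_0\le1/2$. Take $\Gamma(t)=4(K(t_0+t/16)-K(t_0))$ on $[0,4]$.

For $d=2$, we use the classical Cesàro–Koch curve in $\mathbb C$. Put $\varphi=48/A\le1$, $\vartheta=(\pi-\varphi)/4$ and $z_0=(1+\mathrm i\tan\vartheta)/2$. The similarities
$$S_0(z)=z_0\bar z,\qquad S_1(z)=z_0+(1-z_0)\bar z$$
have ratio $|z_0|=2^{-\alpha}$, where
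$$\alpha=\tfrac12+\log_2\big(\cos\tfrac\varphi4+\sin\tfrac\varphi4\big)\in\big[\tfrac12,\tfrac12+\tfrac\varphi2\big].$$
They map the triangle with vertices $0,1,z_0$ onto the sub-triangles with vertices $0,z_0,|z_0|^2$ and $z_0,1,1-|z_0|^2$. These meet only at $z_0$, where a wedge of angle $\varphi$ separates them.

Let $K$ be the continuous curve from $0$ to $1$ in the triangle with $K(t)=S_0(K(2t))$ for $t\le1/2$ and $K(t)=S_1(K(2t-1))$ for $t\ge1/2$. The image of a dyadic interval of length $2^{-j}$ has diameter at most $2^{-j\alpha}$. Hence $|K(t)-K(s)|\le3\sqrt{|t-s|}$.

On $[1/2,1]$, we have $\operatorname{Re}K\ge1/2$. Self-similarity gives $|K(t)|\ge t^\alpha/2$, and symmetry gives $|1-K(t)|\ge(1-t)^\alpha/2$. For $s\le1/2\le t$, one of $K(s)$ and $K(t)$ is therefore at distance at least $(t-s)^\alpha/4$ from $z_0$. Due to the wedge,
$$|K(t)-K(s)|\ge\frac{\sin\varphi}4|t-s|^\alpha\ge\frac\varphi8|t-s|^\alpha.$$
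Rescaling the smallest dyadic interval containing $s$ and $t$ extends this to all pairs. For $|t-s|\ge e^{-1/\varphi}$, the right side is at least $\varphi\sqrt{|t-s|}/16$. Thus $\Gamma(t)=2K(t/T)$ with $T=\varphi^2/64$ satisfies (9) with $\varepsilon=e^{-1/(2\varphi)}$. The upper bound in (9) implies (10). ∎

Fix such an arc and set $\Gamma(t)=0$ for $t<0$. This preserves (10) and the upper bound in (9). From now on, $D(x)$ denotes the distance from $x$ to the arc, and $\rho(x)=(D(x)^2+\varepsilon^2)^{1/2}$. We choose an integer $M\ge3$ such that
$$\mathbb E\exp\Big(-\frac{(M-1)\rho(y+\sigma\omega)^2}{16\sigma^2}\Big)\le2^{-2-d/2} \tag{11}$$
for all $y$ and all sufficiently small $\sigma$. For $d\le2$, we take $M=3$, which suffices because $\rho\ge\varepsilon>0$.

For $d\ge3$, let $R>0$ and $\zeta\in(0,1]$. By (9), the parameters $t\in[0,T]$ with $\|\Gamma(t)-y\|\le(R+1)\sigma$ lie in an interval of length at most $4(R+1)^2\sigma^2$. Its image is covered by at most $1+4(R+1)^2A^2/\zeta^2$ balls of radius $\zeta\sigma$. Since the density of $\omega$ is bounded,
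$$\mathbb P(D(y+\sigma\omega)\le\zeta\sigma)\le\mathbb P(\|\omega\|>R)+C_d\big(1+4(R+1)^2A^2\big)\zeta^{d-2}$$
with a constant $C_d$. The left side of (11) is at most this probability plus $e^{-(M-1)\zeta^2/16}$. Choosing $R$ large, then $\zeta$ small, and then $M$ large gives (11), with $M$ independent of $y$ and $\sigma$.

Now define
$$\psi(x)=\min_{t\in[0,T]}\{t+2\|x-\Gamma(t)\|^2\},\qquad\theta(x)=\psi(x)-M\rho(x)^2,$$
$$f_0(x)=\int_0^1\Gamma\Big(\theta(x)-\frac{s\rho(x)^2}{4A^2}\Big)ds. \tag{12}$$
Since $\psi\le T+2D^2$, we have $\theta\le T$, so $f_0$ is well defined and continuous. It pulls the state toward the arc and moves it back along the arc. Its values lie in the convex hull of the arc, so they are bounded and have a nonnegative first coordinate.

**Lemma 4.** The map $f_0$ is globally Lipschitz with some constant $\Lambda$. For all $x$ and all $t\in[0,T]$,
$$\|f_0(x)-\Gamma(\theta(x))\|\le\rho(x)/2,\qquad\|f_0(\Gamma(t))-\Gamma(t)\|\le6r. \tag{13}$$

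*Proof:* The first inequality follows from (9). For the second, (9) gives $|t-s|\le2\|\Gamma(t)-\Gamma(s)\|^2+2\varepsilon^2$, so $t-2\varepsilon^2\le\psi(\Gamma(t))\le t$. At $x=\Gamma(t)$, the arguments in (12) are thus within $(M+3)\varepsilon^2$ of $t$. If $\varepsilon=0$, then $f_0$ is the identity on the arc. Otherwise $M=3$, and (10) applied six times gives the claim.

For the Lipschitz property, let $t$ attain $\psi(x)$ and put $v=\|x-\Gamma(t)\|$. Comparison with a nearest point of the arc gives $2v^2\le(v+D+\varepsilon)^2+2D^2$, so $v\le4\rho$. Hence $\|\nabla\psi\|\le16\rho$ and $\|\nabla\rho^2\|\le2\rho$ almost everywhere.

Where $\rho>0$, we have $f_0=w^{-1}\int_{\theta-w}^\theta\Gamma(s)ds$ with $w=\rho^2/(4A^2)$. By (9), the partial derivatives of this average in $\theta$ and $w$ have norm at most $A/\sqrt w=2A^2/\rho$. Thus $f_0$ is locally Lipschitz on $\{\rho>0\}$ with constant $\Lambda=2A^2(17+2M)$. The set $\{\rho=0\}$ is compact, and $f_0$ is the identity on it. Splitting a segment at its first and last points in this set proves the global bound. ∎

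It remains to add the invariant ball. Put $\eta=1/(100A)$, $h=(-1+\eta,0,\dots,0)$ and $\mathbb W=\mathbb B(h,2\eta)$. On $\mathbb W$, we have $\theta\le2(1+\eta)^2-3(1-3\eta)^2<0$, so $f_0=0$ there. Define
$$f(x)=f_0(x)+\min\big\{1,(2-\|x-h\|/\eta)_+\big\}\,h. \tag{14}$$
This map is bounded and Lipschitz. It equals $h$ on $\mathbb B(h,\eta)$ and $f_0$ outside $\mathbb W$.

**Lemma 5.** Let $p=\Phi(-3\eta/\sigma)$. There is $\sigma_0>0$ such that system (14) satisfies $(1-\gamma)V(0)<\gamma p/2$ for all $\sigma\le\sigma_0$, all $\gamma\in(0,1)$ and all costs as in Theorem 2.

*Proof:* Let $Z=(\psi-(M-1)\rho^2)_+$ and $H=\exp(Z/(32\sigma^2))$. We first show that
$$\mathbb E[H(x^+)]\le H(x)/2+2^{d/2}. \tag{15}$$

Let $x\notin\mathbb W$. If $\theta(x)>0$, then (13) gives
$$\psi(x^+)\le\theta(x)+2\big(\rho(x)/2+\sigma\|\omega\|\big)^2\le Z(x)+4\sigma^2\|\omega\|^2.$$
If $\theta(x)\le0$, then $f(x)=0$ and $\psi(x^+)\le2\sigma^2\|\omega\|^2$. In both cases,
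$$H(x^+)\le1+H(x)\exp\Big(\frac{\|\omega\|^2}8-\frac{(M-1)\rho(x^+)^2}{32\sigma^2}\Big).$$
The Cauchy–Schwarz inequality, $\mathbb E[e^{\|\omega\|^2/4}]=2^{d/2}$ and (11) give (15).

Let $x\in\mathbb W$, so that $f(x)$ is a nonnegative multiple of $h$. If the first coordinate of $x^+$ is negative, its modulus is at most $D(x^+)$. Otherwise it is at most the first coordinate of $\sigma\omega$. Hence $\|x^+\|^2\le D(x^+)^2+\sigma^2\|\omega\|^2$. Since $\psi(x^+)\le2\|x^+\|^2$ and $M\ge3$, we get $Z(x^+)\le2\sigma^2\|\omega\|^2$, which again gives (15).

Start at $x_0=0$. Then $H(x_0)=1$, and (15) yields $\mathbb E[H(x_k)]\le2^{1+d/2}$ for all $k$. By (9) and (12), $\|f_0\|\le A\sqrt Z$. Markov's inequality therefore gives
$$\mathbb P\big(x_k\notin\mathbb W,\ \|x_{k+1}\|>\tfrac12\big)\le\mathbb P\Big(Z(x_k)>\frac1{16A^2}\Big)+\mathbb P\Big(\sigma\|\omega\|>\frac14\Big)\le\nu,$$
where $\nu=2^{2+d/2}\exp(-1/(512A^2\sigma^2))$.

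From any state, the successor lies outside $\mathbb W$ with probability at least $p$. Thus
$$\mathbb P(x_{k+1}\in\mathbb W)\le(1-p)\mathbb P(x_k\in\mathbb W)+\nu,$$
so $\mathbb P(x_k\in\mathbb W)\le\nu/p$ and $\mathbb P(\|x_{k+1}\|>1/2)\le2\nu/p$ for all $k$. It follows that $(1-\gamma)V(0)\le2\gamma\nu/p$.

Finally, $p^2=\exp(-(9\eta^2+o(1))/\sigma^2)$ and $9\eta^2<1/(512A^2)$. Hence $\nu<p^2/4$ for small $\sigma$, independently of $\gamma$ and $c$. ∎

*Proof of Theorem 2:* Choose $A=(20000a)^{-1/2}$, so that $\eta=\sqrt{2a}$. For small $a_0$, we have $A\ge A_0$. The set $\mathbb B(h,\eta)\subseteq\mathbb X_{\rm safe}$ proves the first claim.

For the second claim, take $\sigma_0<1/2$ as in Lemma 5. The Gaussian density gives a constant $\kappa\in(0,1/2)$, depending only on $d$ and $\Lambda$, such that
$$\mathbb P\big(x^+\in\mathbb B(z,\sigma)\big)\ge\delta_1:=\kappa\,e^{-(\varepsilon+6r)^2/\sigma^2}$$
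whenever
$$\|z-f(x)\|\le\varepsilon+6r+(\Lambda+2)\sigma. \tag{16}$$
Suppose that the system is $\delta$-safe on a sub-level set $\mathbb S$ with $\delta<\delta_1$. Then $\mathbb S$ meets $\mathbb B(z,\sigma)$ whenever (16) holds for some $x\in\mathbb S$.

*Step 1: $\mathbb S$ is not contained in $\mathbb W$.* Suppose otherwise. Since $\delta<1/2$ and $\mathbb W$ is convex, $f(x)\in\mathbb W$ for every $x\in\mathbb S$. The successor of $x$ is then unsafe with probability at least $p$.

Let $V_{\min}=\inf V$ and $\mu=(1-\gamma)V_{\min}$. Lemma 5 gives $\mu<\gamma p/2<1/2$. At unsafe states, $V\ge1+\gamma V_{\min}=V_{\min}+1-\mu$. Thus (2) yields
$$V(x)\ge\gamma\big(V_{\min}+p(1-\mu)\big)\qquad\forall x\in\mathbb S.$$
The infimum of $V$ over a nonempty sub-level set is $V_{\min}$. Hence $\mu\ge\gamma p(1-\mu)>\gamma p/2$, a contradiction.

*Step 2: $\mathbb S$ comes within $\sigma$ of the arc.* Let $x\in\mathbb S\setminus\mathbb W$. There is $x'\in\mathbb S$ within $\sigma$ of $f_0(x)$. Its first coordinate is at least $-\sigma$, so $x'\notin\mathbb W$. By (13),
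$$D(x')\le D(x)/2+\varepsilon/2+\sigma.$$
Iterating gives $x\in\mathbb S\setminus\mathbb W$ with $D(x)\le\varepsilon+3\sigma$. By (13), $f(x)$ is then within $\varepsilon+2\sigma$ of some $\Gamma(t)$ with $t\in[0,T]$. Hence $\mathbb S$ meets $\mathbb B(\Gamma(t),\sigma)$.

*Step 3: $\mathbb S$ follows the arc to its end.* Let $x\in\mathbb S\cap\mathbb B(\Gamma(t),\sigma)$ and let $t'\in[0,T]$ satisfy $|t'-t|\le\sigma^2/A^2$. Then $x\notin\mathbb W$, and Lemma 4 gives
$$\|f(x)-\Gamma(t')\|\le\Lambda\sigma+6r+\sigma.$$
So $\mathbb S$ also meets $\mathbb B(\Gamma(t'),\sigma)$. After finitely many steps, it meets $\mathbb B(\Gamma(T),\sigma)$. This ball is unsafe, a contradiction.

Therefore $\delta_V\ge\delta_1$. By Lemma 3, $(\varepsilon+6r)^2$ equals $196/A^4$ for $d=1$, is at most $49A^2e^{-A/48}$ for $d=2$, and vanishes for $d\ge3$. For large $C$ and small $a_0$, it is at most $G_d(a)$. ∎

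Together, the two theorems determine the worst-case exponent (4).

**Corollary 1.** For every fixed $\gamma\in(0,1)$ and all $a\in(0,a_0]$,
$$b_1(a)=\Theta(a^2),\qquad b_2(a)=e^{-\Theta(1/\sqrt a)},\qquad b_d(a)=0\ \text{ for }d\ge3,$$
with absolute implied constants.

*Proof:* Consider a system admitted in (4) with $d\le2$, and let $0<L<a$. Theorem 1 applies for all small $\sigma$, so $b_d(a)\ge g_d(L)$. Letting $L\to a$ gives $b_d(a)\ge g_d(a)$. Conversely, $\sigma^2\log\mathbb P(\sigma\|\omega\|>\sqrt{2a})\to-a$, so the system of Theorem 2 is admitted in (4). Hence $b_d(a)\le G_d(a)$ for every $d$. ∎

**Remark 1.** Theorem 2 concerns the invariance of sub-level sets, on which the guarantee of [3] rests. It does not say that trajectories from the origin are likely to violate the constraint, and Lemma 5 shows that they are not. It is therefore compatible with the converse theorems [7], [8]. Some restriction on the cost is also necessary. If a $\delta$-safe set $\mathbb S$ is already known, the indicator of its complement makes $\mathbb S$ a sub-level set whenever $\gamma\delta<(1-\gamma)^2$.

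## IV. A Linear Example

We finally compare condition (7) with the original condition (3) on the unstable system
$$x^+=2x+u+\sigma\omega,\qquad|u|\le\tfrac12,\qquad\mathbb X_{\rm safe}=[-1,1], \tag{17}$$
with the indicator cost and fixed $\gamma$. The policy $u=-2x$ leaves $[-1/4,1/4]$ with probability $2\Phi(-1/(4\sigma))$. By Theorem 1, condition (7) thus certifies an exponent of at least $g_1(1/32)>0$.

**Proposition 1.** For system (17) with the indicator cost and fixed $\gamma$, let $\delta^*\le1$ be certified by (3) on a nonempty sub-level set, where the policy and $\beta,\xi,\bar\xi$ may depend on $\sigma$. Then $\sigma^2\log(1/\delta^*)\to0$ as $\sigma\to0$.

*Proof:* Under the constant input $-1/2$, the state $1/2$ is a noise-free equilibrium. Dominated convergence gives $V(1/2)\to0$ as $\sigma\to0$.

It suffices to consider $\delta^*<1/2$. Suppose that $\bar\xi\ge V(1/2)$, so that $s=\sup\mathbb V^{\bar\xi}\in[1/2,1]$. From $x\in\mathbb V^{\bar\xi}$, the exit probability is at least $\Phi((2x-1/2-s)/\sigma)$. As $x\to s$, this bound tends to at least $1/2$, a contradiction. Hence $\bar\xi<V(1/2)\to0$.

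Condition (3) reads $\mathbb E[e^{\beta V(x^+)}]\le\delta^*e^{\beta\bar\xi}$. Since $V\ge0$, it implies $\log(1/\delta^*)\le\beta\bar\xi$. Since $V(x^+)\ge1$ with probability at least $\Phi(-1/\sigma)$, it also implies $\beta(1-\bar\xi)\le-\log\Phi(-1/\sigma)$. Therefore
$$\sigma^2\log(1/\delta^*)\le\frac{\bar\xi}{1-\bar\xi}\Big(\frac12+o(1)\Big)\to0.\qquad∎$$

## V. Conclusion

For known dynamics, small additive Gaussian noise and the indicator cost, we have determined the worst-case loss caused by restricting invariant sets to sub-level sets of the discounted value function. A small safety exponent is squared on the line, becomes exponentially small in the plane, and can vanish from dimension three on. In the first two cases, a risk-sensitive filter on the logarithm of the value function attains these rates. In higher dimensions, a vanishing exit probability cannot be guaranteed from the existence of a safe policy and Lipschitz dynamics alone. We do not know whether a single infinitely differentiable system can show the same complete loss.
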